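# MANN AND ISHIKAWA ITERATION METHODS FOR DISCONTINUOUS STRONGLY ACCRETIVE OPERATORS BEYOND UNIFORMLY SMOOTH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $E$ be a superreflexive Banach space and let $T:E\to E$ be strongly accretive. Suppose that the norm is uniformly Gateaux differentiable, with no continuity required of $T$, or that $T$ is demicontinuous, with no smoothness required of $E$. We prove that the Mann and Ishikawa iterations for $Tx=f$ converge strongly, provided that their parameters tend to zero, their steps are not summable, and $I-T$ is bounded along the iterates. The limit is the solution whenever one exists. Examples show that, in the first case, superreflexivity cannot be omitted and uniform Gateaux differentiability cannot be replaced by Fréchet differentiability.

2020 Mathematics Subject Classification: 47H06, 47J25, 46B08.

Key words and phrases: strongly accretive mapping; uniformly Gateaux differentiable norm; superreflexive space; Mann iteration; Ishikawa iteration.

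## 1. Introduction

Throughout, $E$ is a real Banach space, $B(x,r)$ is a closed ball, and
$$Jx=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}.$$
Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and vanish exactly at $0$. We call $T:E\to E$ *$\psi$-accretive* if for all $x,y\in E$ some $j\in J(x-y)$ satisfies
$$\langle Tx-Ty,j\rangle\ge\psi(\|x-y\|).$$
The *strongly accretive* maps correspond to $\psi(t)=kt^2$ with $k>0$. A $\psi$-accretive map is accretive, that is,
$$\|x-y\|\le\|x-y+t(Tx-Ty)\|\qquad(t\ge0).\tag{1}$$
A map is *demicontinuous* if it is continuous from the norm topology to the weak topology.

The norm of $E$ is *uniformly Gateaux differentiable* if, for each fixed $h$, the limit $\lim_{t\to0}(\|x+th\|-\|x\|)/t$ exists uniformly over $\|x\|=1$. The space is *superreflexive* if it has an equivalent uniformly convex norm. Uniformly smooth spaces have both properties, but the converse fails. For instance, the $\ell_2$-sum of the planes $\ell_m^2$, $m\ge2$, has both properties and is not uniformly smooth.

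Park and Jeong [14, Theorem 3.1] proved that the Mann iteration converges to the solution of $Tx=f$ when $T:E\to E$ is continuous and strongly accretive. They treated the Ishikawa iteration for Lipschitzian $T$. They assume one of three conditions on $J$, each of which makes $E$ uniformly smooth. Their proofs use that the steps tend to zero and that $I-T$ is bounded along the iterates.

The related literature follows two lines. In arbitrary spaces, convergence is known for uniformly continuous operators (see Moore and Nnoli [13]). In uniformly smooth spaces, continuity can be weakened or dropped (see Zhou and Jia [18], Chidume [4] and, for demicontinuous maps, [11]). Kohlenbach and Powell [9] unify the two lines and obtain rates. The published theorems known to us that allow arbitrary vanishing, nonsummable steps and dispense with norm continuity all assume uniform smoothness.

This paper removes that assumption. We suppose that $E$ is superreflexive, that $T:E\to E$ is $\psi$-accretive, and that **one** of the following holds:

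(a) the norm of $E$ is uniformly Gateaux differentiable;

(b) $T$ is demicontinuous.

Under the usual step and boundedness conditions, we prove that both iterations converge strongly (Theorems 3.1 and 3.2). Case (a) includes every uniformly convex space with a uniformly Gateaux differentiable norm. Case (b) includes every equivalent norm on $L_p$, $1<p<\infty$.

A discontinuous $T$ need not be surjective, so we identify the limit through the Krasovskii regularization
$$\widetilde Tx=\bigcap_{r>0}\overline{\operatorname{co}}\,T(B(x,r)).$$
Always $Tx\in\widetilde Tx$, and $\widetilde Tx=\{Tx\}$ if $T$ is demicontinuous. The limit is the unique point $p$ with $f\in\widetilde Tp$.

Section 5 shows that, without continuity, the Mann iteration can fail for a uniformly Gateaux differentiable norm on $\ell_1$ and for a Fréchet differentiable norm on $\ell_2$. As in [14, Theorem 3.1], our operators are defined on all of $E$. Unlike [4, 9], we do not treat general convex domains, and we obtain no rates.

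## 2. Preliminaries

Given $f\in E$, put $Sx=f+x-Tx$. We consider the following schemes.

[A] The Ishikawa iteration [7] starts at $x_0\in E$ and is given by
$$y_n=(1-\beta_n)x_n+\beta_nSx_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nSy_n,$$
where $0<\alpha_n\le1$ and $0\le\beta_n\le1$.

[B] The Mann iteration [12] is the case $\beta_n=0$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $\hat E$ consists of the classes $\hat x=(x_n)_{\mathcal U}$ of bounded sequences, with norm $\lim_{\mathcal U}\|x_n\|$. It contains $E$ as the constant sequences, and $\hat J$ denotes its duality map. "For most $n$" means for all $n$ in some member of $\mathcal U$. We use four standard facts.

(F1) If $E$ is superreflexive, then $\hat E$ is reflexive and its dual is the ultrapower of $E^*$ [6].

(F2) Each separable subspace of a reflexive space lies in a separable subspace that is the range of a linear projection of norm one [10].

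(F3) In a reflexive space, Lipschitz curves are differentiable almost everywhere and are the integrals of their derivatives. The unit ball is the closed convex hull of its strongly exposed points [2, Chapter 5].

(F4) If $\frac12\|x\|^2+\frac12\|g\|^2-\langle x,g\rangle\le\delta$, then there are $a\in E$ and $j\in Ja$ with $\|a-x\|\le\sqrt\delta$ and $\|j-g\|\le\sqrt\delta$. This is the Brøndsted–Rockafellar theorem [3] for $\frac12\|\cdot\|^2$.

The first lemma is due to Veselý [16]. We include a short proof.

LEMMA 2.1. *If $E$ is separable and $T:E\to E$ is accretive, then the points of norm continuity of $T$ form a residual set.*

PROOF. Let $\{w_i\}$ be dense in $E$, let $\varepsilon>0$, and put $C_i=\{x:\|Tx-w_i\|\le\varepsilon\}$. By Baire's theorem, the open set $O_\varepsilon=\bigcup_i\operatorname{int}\overline{C_i}$ is dense.

Let $x\in\operatorname{int}\overline{C_i}$ and $u=Tx-w_i$. For small $t>0$ there are $a_l\in C_i$ with $a_l\to x+tu$. By (1),
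$$\|a_l-x\|\le\|a_l-x-tu\|+t\varepsilon,$$
so $\|u\|\le\varepsilon$. Thus $T$ has oscillation at most $2\varepsilon$ near each point of $O_\varepsilon$, and it is continuous at each point of $\bigcap_mO_{1/m}$. □

The next lemma is classical when $E^*$ is uniformly convex [5].

LEMMA 2.2. *If $E$ is separable and reflexive, then every accretive $T:E\to E$ is locally bounded.*

PROOF. The set $Z$ of points at which $T$ is not locally bounded is closed, and it is nowhere dense by Lemma 2.1. Suppose $z\in Z$. Choose $z_n\to z$ such that $\|Tz_n\|\to\infty$ and $v_n=Tz_n/\|Tz_n\|$ converges weakly, say to $v$.

If $z+a\notin Z$, then $T$ is bounded on some ball $B(z+a,r)$. Applying (1) to $z+a+rv_n$ and $z_n$, with $t=r/\|Tz_n\|$, gives
$$\limsup_n\|a+rv_n\|\le\|a\|.\tag{2}$$
If $v\ne0$, we can choose such an $a$ with $\|a-v\|<\|a\|$. Then $\|a+rv\|\ge(1+r)\|a\|-r\|a-v\|>\|a\|$, contrary to (2). Hence $v=0$.

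If $a$ is a nonzero multiple of a strongly exposed point of the unit ball, (2) would now force $\|v_n\|\to0$. Therefore $z+a\in Z$ for all such $a$. This holds for every $z\in Z$, so $Z$ contains a translate of the linear span of the strongly exposed points. That span is dense by (F3), a contradiction. □

LEMMA 2.3. *Let $E$ be superreflexive, let $T:E\to E$ be $\psi$-accretive, and assume* (a) *or* (b). *For each countable $\Gamma\subset E$ there are a separable closed subspace $Y\supset\Gamma$ and a map $T_0:Y\to Y$ such that $T_0=T$ on $\Gamma$, $\|T_0x\|\le\|Tx\|$ on $Y$, the pair $(Y,T_0)$ satisfies the same condition* (a) *or* (b), *and, in $Y$,*
$$\langle T_0x-T_0y,j\rangle\ge\psi(\|x-y\|)\quad\text{for every }j\in J(x-y).\tag{3}$$

PROOF. In case (a), use (F2) to find a norm one projection $P$ onto a separable $Y\supset\Gamma\cup T(\Gamma)$, and put $T_0=PT|_Y$. If $j\in Y^*$ is a duality functional of $x-y$, then $j\circ P$ is its only duality functional in $E^*$. This gives (3).

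In case (b), let $Y$ be the closure of a countable $T$-invariant rational vector space containing $\Gamma$. Since $Y$ is weakly closed, $T(Y)\subset Y$. Put $T_0=T|_Y$ and work in $Y$.

Fix $a\in Y$ and $j\in Ja$. Suppose first that $T_0$ is continuous at $y+a$, and put $w=T(y+a)-Ty$. For $\delta>0$ choose $j_\delta\in J(a-\delta w)$ with
$$\langle T(y+a-\delta w)-Ty,j_\delta\rangle\ge\psi(\|a-\delta w\|).$$
Monotonicity of $J$ gives $\langle w,j\rangle\ge\langle w,j_\delta\rangle$. Letting $\delta\to0$, we get $\langle w,j\rangle\ge\psi(\|a\|)$. Such $y$ are dense by Lemma 2.1. Since $a$ and $j$ are fixed, demicontinuity extends the inequality to all $y$. □

Part (i) of the next lemma is a form of Kato's differentiation lemma [8].

LEMMA 2.4. (i) *Let $w$ be a curve in a Banach space, $q$ a continuous seminorm, and $\rho=q\circ w$. Suppose $w$ and $\rho$ are differentiable at $t$. If a continuous linear functional $j$ satisfies $\langle\cdot,j\rangle\le\rho(t)q(\cdot)$ and $\langle w(t),j\rangle=\rho(t)^2$, then $\rho(t)\rho'(t)=\langle w'(t),j\rangle$.*

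(ii) *Let $\chi\ge0$ be nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. A bounded Lipschitz function $\rho:\mathbb R\to[0,\infty)$ with $\rho\rho'\le-\chi(\rho)$ a.e. is identically zero.*

PROOF. For (i), the function $\tau\mapsto\rho(t)\rho(\tau)-\langle w(\tau),j\rangle$ has a minimum at $t$. In (ii), $\rho$ is nonincreasing, so $\frac12\rho(\tau)^2\ge(t-\tau)\chi(\rho(t))$ for $\tau<t$. Let $\tau\to-\infty$. □

**For the rest of this section**, $E$ is separable and superreflexive, $T:E\to E$ satisfies (3), and (a) or (b) holds.

Call a pair $\hat x=(x_n)_{\mathcal U}$, $\hat u=(u_n)_{\mathcal U}$ *admissible* if
$$\lim_{\mathcal U}\operatorname{dist}\bigl(u_n,\operatorname{co}T(B(x_n,r))\bigr)=0\quad\text{for every }r>0.\tag{4}$$
This does not depend on the representatives. For $x,u\in E$ it means that $u\in\widetilde Tx$.

The following lemma takes the place of uniform smoothness. Its proof compares $\hat x$ with a point $z$ through one intermediate point and finitely many continuity points near $z$.

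LEMMA 2.5. *For each $z\in E$ there is $v\in E$, with $\|v\|\le\sup_{B(z,1)}\|T\|$, that has the following property. For every admissible pair $(\hat x,\hat u)$ and every $g\in\hat J(\hat x-z)$ there is $\hat j\in\hat J(\hat x-z)$ such that*
$$\hat j|_E=g|_E\qquad\text{and}\qquad\langle\hat u-v,\hat j\rangle\ge\psi(\|\hat x-z\|).$$

PROOF. By translation, assume $z=0$. By Lemma 2.2, $\|T\|\le M$ on some ball $B(0,2r_0)$. By Lemma 2.1, the set
$$H=\{h\in E:T\text{ is continuous at }2^{-m}h\text{ for all }m\ge0\}$$
is residual. Fix a Banach limit LIM. By reflexivity, each $h\in H$ determines $v(h)\in E$ through
$$\langle v(h),\varphi\rangle=\operatorname{LIM}_m\langle T(2^{-m}h),\varphi\rangle\qquad(\varphi\in E^*).$$
Clearly $\|v(h)\|\le M$ and $\|v(h)\|\le\sup_{B(0,1)}\|T\|$.

*Step 1.* Let $(\hat x,\hat u)$ be admissible, $h\in H$, and $R=\|\hat x\|+\|h\|$. Choose $j_{i,n}\in J(x_n-2^{-i}h)$ and put
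$$\hat j_i=(j_{i,n})_{\mathcal U}\in\hat J(\hat x-2^{-i}h).$$
By (F1), a subsequence of $\{\hat j_i\}$ has a weak limit $\hat j^h$. We have $\|\hat j^h\|\le\|\hat x\|$ and $\langle\hat x,\hat j^h\rangle=\|\hat x\|^2$, so $\hat j^h\in\hat J\hat x$. We claim that
$$\langle\hat u-v(h),\hat j^h\rangle\ge\psi(\|\hat x\|).\tag{5}$$

Apply (F4) to representatives of $\hat x$ and $\hat j^h$. This gives $a_n\in E$ and $j_n\in Ja_n$ with $(a_n)_{\mathcal U}=\hat x$ and $(j_n)_{\mathcal U}=\hat j^h$. Given $\varepsilon>0$, Mazur's theorem provides a convex combination with
$$\Bigl\|\hat j^h-\sum_{i=1}^N\theta_i\hat j_i\Bigr\|\le\varepsilon.\tag{6}$$

Take any $m\ge1$ such that $s=2^{-m}$ satisfies $s\|\hat x\|<r_0$. Then choose $r\in(0,r_0)$ so that
$$\|Tw-T(2^{-m-i}h)\|\le\varepsilon\quad\text{for }w\in B(2^{-m-i}h,2r),\ 1\le i\le N.\tag{7}$$
By (4), we can choose the representative $(u_n)$ so that $u_n=A_nx_n$ for most $n$, where $A_n$ is a finite convex combination of maps $T(\cdot+c)$ with $\|c\|\le r$. Since (3) holds for *every* duality functional, each $A_n$ satisfies (3). Put
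$$b_n=x_n-(1-s)a_n,\qquad c_{i,n}=b_n-s(x_n-2^{-i}h).$$
Then $(b_n)_{\mathcal U}=s\hat x$ and $(c_{i,n})_{\mathcal U}=2^{-m-i}h$. Hence, for most $n$, we have $\|A_nb_n\|\le M$ and, by (7),
$$\|A_nc_{i,n}-T(2^{-m-i}h)\|\le\varepsilon\qquad(1\le i\le N).$$

Let $\hat w=(A_nb_n)_{\mathcal U}$. Apply (3) to $A_n$, first with $(1-s)j_n\in J(x_n-b_n)$ and then with $sj_{i,n}\in J(b_n-c_{i,n})$. In the limit,
$$\langle\hat u-\hat w,\hat j^h\rangle\ge\psi((1-s)\|\hat x\|),\qquad\langle\hat w-T(2^{-m-i}h),\hat j_i\rangle\ge-\varepsilon R.$$
Using (6) and $\|\hat w\|\le M$ to eliminate $\hat w$, we obtain
$$\langle\hat u,\hat j^h\rangle\ge\psi((1-2^{-m})\|\hat x\|)+\sum_{i=1}^N\theta_i\langle T(2^{-m-i}h),\hat j_i\rangle-\varepsilon(M+R).$$
This holds for all large $m$, and neither the $\theta_i$ nor the functionals depend on $m$. Apply $\operatorname{LIM}_m$. Shift invariance and (6) give
$$\langle\hat u,\hat j^h\rangle\ge\psi(\|\hat x\|)+\langle v(h),\hat j^h\rangle-\varepsilon(2M+R).$$
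This proves (5).

*Step 2: case* (a). Fix any $h\in H$ and let $v=v(h)$. By (5), it suffices to show that any two $g,g'\in\hat J\hat x$ agree on $E$. This is trivial if $\hat x=0$, so by homogeneity we may assume $\|x_n\|=1$ for all $n$. For $e\in E$ and $t>0$,
$$\langle e,g-g'\rangle\le\frac{\|\hat x+te\|+\|\hat x-te\|-2}{t}\le\sup_{x\in E,\ \|x\|=1}\frac{\|x+te\|+\|x-te\|-2}{t}.$$
By (a), the right side tends to $0$ with $t$. Thus $g|_E=g'|_E$.

*Step 3: case* (b). Now $v(h)=T0$ for every $h\in H$, and we take $v=T0$. The set
$$K=\{\hat j\in\hat J\hat x:\langle\hat u-v,\hat j\rangle\ge\psi(\|\hat x\|)\}$$
is convex and weakly compact, and it contains every $\hat j^h$.

Suppose that no member of $K$ agrees with $g$ on $E$. By separation in $E^*$, some $h\in E$ satisfies $\inf_{\hat j\in K}\langle h,\hat j-g\rangle>0$. Since $K$ is bounded and $H$ is dense, we may take $h\in H$. Monotonicity of $\hat J$ gives $\langle h,\hat j_i-g\rangle\le0$ for all $i$. Hence $\langle h,\hat j^h-g\rangle\le0$, a contradiction. □

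LEMMA 2.6. *If $u\in\widetilde Tx$, $u'\in\widetilde Tx'$ and $j\in J(x-x')$, then*
$$\langle u-u',j\rangle\ge4\psi(\|x-x'\|/2).$$

PROOF. Let $z=(x+x')/2$, and take $v$ from Lemma 2.5. Regarded as constant sequences, $j/2\in\hat J(x-z)$ and $-j/2\in\hat J(x'-z)$. Since $u,u',v\in E$, that lemma shows that both $\langle u-v,j/2\rangle$ and $\langle u'-v,-j/2\rangle$ are at least $\psi(\|x-x'\|/2)$. Add the two inequalities. □

LEMMA 2.7. *Let $X_l$ be uniformly bounded $L$-Lipschitz curves in $E$ on a common interval. Suppose that, for each compact subinterval and each $r>0$, all large $l$ satisfy*
$$\operatorname{dist}\bigl(-X_l'(t),T(B(X_l(t),r))\bigr)\le r\quad\text{a.e. on that subinterval.}$$
*Then $\hat x(t)=(X_l(t))_{\mathcal U}$ is $L$-Lipschitz, and $(\hat x(t),-\hat x'(t))$ is admissible for a.e. $t$.*

PROOF. The Lipschitz bound is clear, so $\hat x$ is differentiable a.e. by (F1) and (F3). Fix an interior point $t$ of differentiability, $r>0$, and a small $\delta>0$ with $L\delta\le r/2$.

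Let $0<\eta<r/2$. For large $l$ and a.e. $\tau\in[t,t+\delta]$, the vector $-X_l'(\tau)$ is within $\eta$ of the convex set $\operatorname{co}T(B(X_l(t),r))$. So is its mean $(X_l(t)-X_l(t+\delta))/\delta$. Thus, for this $r$, the limit in (4) vanishes at $\hat u=(\hat x(t)-\hat x(t+\delta))/\delta$. That limit is a $1$-Lipschitz function of $\hat u$, so we may let $\delta\to0$. □

## 3. Strong convergence theorems for the equation $Tx=f$ without norm continuity

We begin with a scheme that contains both [A] and [B]. The proof borrows two ideas. Passing from iterates to limit curves is the ODE method of stochastic approximation (see [1]). Minimizing an asymptotic distance under a uniformly Gateaux differentiable norm is familiar from the study of resolvents (see Reich [15]).

THEOREM 3.1. *Let $E$ be superreflexive, let $T:E\to E$ be $\psi$-accretive, and assume* (a) *or* (b). *Let $f\in E$ and*
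$$x_{n+1}=x_n-\lambda_n(Ty_n-f+e_n),\qquad n\ge0,$$
*where*

(i) *$\lambda_n>0$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$;*

(ii) *$\|y_n-x_n\|\to0$ and $\|e_n\|\to0$;*

(iii) *$\{x_n\}$ and $\{Ty_n\}$ are bounded.*

*Then there is exactly one $p\in E$ with $f\in\widetilde Tp$, and $\{x_n\}$ converges strongly to $p$. If $Tx=f$ has a solution, that solution is $p$. In case* (b), *$Tp=f$.*

PROOF. Replacing $T$ by $T-f$, assume $f=0$. To prove that $\{x_n\}$ converges, apply Lemma 2.3 to the set of all $x_n,y_n,e_n$. We may thus work in the setting of Lemmas 2.5–2.7.

Put $t_n=\sum_{i<n}\lambda_i$. Let $X$ be the piecewise affine curve with $X(t_n)=x_n$, and let $X(t)=x_0$ for $t<0$. It is bounded and $L$-Lipschitz, where $L=\sup_n\|Ty_n+e_n\|$. On $(t_n,t_{n+1})$,
$$-X'(t)=Ty_n+e_n,\qquad\|y_n-X(t)\|\le\|y_n-x_n\|+L\lambda_n.$$
For any subsequence $\{x_{n_l}\}$, Lemma 2.7 therefore applies to $X_l(t)=X(t_{n_l}+t)$. It yields a bounded Lipschitz curve $\hat x:\mathbb R\to\hat E$.

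*The curve lies in $E$.* Put $d(t)=\operatorname{dist}(\hat x(t),E)$. Fix $t$ at which $d$ and $\hat x$ are differentiable and $(\hat x(t),-\hat x'(t))$ is admissible. Since $E$ is reflexive, it contains a point $z$ nearest to $\hat x(t)$. By the Hahn–Banach theorem, some $g\in\hat J(\hat x(t)-z)$ vanishes on $E$. The functional $\hat j$ of Lemma 2.5 then vanishes on $E$ as well, and in particular $\langle v,\hat j\rangle=0$. Lemma 2.4(i), with $q=\operatorname{dist}(\cdot,E)$, gives
$$d(t)d'(t)=\langle\hat x'(t),\hat j\rangle\le-\psi(d(t)).$$
By Lemma 2.4(ii), $d=0$. Thus $\hat x$ is a curve in $E$, and $-\hat x'(t)\in\widetilde T\hat x(t)$ a.e.

*The curve is constant.* For $\tau\in\mathbb R$ put $\rho(t)=\|\hat x(t+\tau)-\hat x(t)\|$. Lemmas 2.4(i) and 2.6 give $\rho\rho'\le-4\psi(\rho/2)$ a.e., so $\rho=0$ by Lemma 2.4(ii).

Hence $\hat x$ is a constant $p\in E$ with $0\in\widetilde Tp$. By Lemma 2.6, $p$ does not depend on the subsequence. Every subsequence thus satisfies $\lim_{\mathcal U}\|x_{n_l}-p\|=0$, and so $x_n\to p$.

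*Identification of the limit.* We return to the original space and operator. Given $r>0$, choose $N$ with $y_n\in B(p,r)$ for $n\ge N$. As $m\to\infty$,
$$\frac{\sum_{n=N}^m\lambda_nTy_n}{\sum_{n=N}^m\lambda_n}=\frac{x_N-x_{m+1}-\sum_{n=N}^m\lambda_ne_n}{\sum_{n=N}^m\lambda_n}\longrightarrow0.$$
Thus $0\in\widetilde Tp$.

Suppose also that $0\in\widetilde Tp'$. There is a countable set $\Gamma$ containing $p$ and $p'$ such that $0\in\overline{\operatorname{co}}\,T(\Gamma\cap B(x,r))$ for $x\in\{p,p'\}$ and all $r>0$. Lemma 2.3 for this set, followed by Lemma 2.6, gives $p=p'$. The last two assertions hold because $Tx\in\widetilde Tx$, and $\widetilde Tx=\{Tx\}$ in case (b). □

THEOREM 3.2. *Let $E$ and $T$ be as in* Theorem 3.1. *Let $\{x_n\}$ be given by* [A] *or* [B], *where*
$$\alpha_n\to0,\qquad\beta_n\to0,\qquad\sum\alpha_n=\infty.\tag{8}$$
*Suppose that $\{Sx_n\}$ and $\{Sy_n\}$ are bounded, as happens when $I-T$ has bounded range. Then all conclusions of* Theorem 3.1 *hold.*

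PROOF. By induction, $\|x_n\|\le\max\{\|x_0\|,\sup_i\|Sy_i\|\}$. Hence $y_n-x_n=\beta_n(Sx_n-x_n)\to0$, and $Ty_n=f+y_n-Sy_n$ is bounded. Moreover,
$$x_{n+1}=x_n-\alpha_n(Ty_n-f+x_n-y_n).$$
Apply Theorem 3.1 with $e_n=x_n-y_n$. □

For operators that are bounded on bounded sets, small parameters make the boundedness hypothesis automatic. In uniformly smooth spaces, results of this kind go back to Xu and Roach [17].

THEOREM 3.3. *Let $E$ be superreflexive, let $T:E\to E$ be strongly accretive and bounded on bounded sets, and assume* (a) *or* (b). *For all $x_0,f\in E$ there is $\delta>0$ such that the conclusions of* Theorem 3.1 *hold for* [A] *and* [B] *whenever* (8) *holds and $\alpha_n,\beta_n\le\delta$ for all $n$.*

PROOF. Assume $f=0$, and put
$$M=\sup_{B(x_0,1)}\|T\|,\qquad R=\frac Mk+2,\qquad L=1+\sup_{B(x_0,R+1)}\|T\|.$$
By Theorem 3.2, it suffices to show that $\|x_n-x_0\|<R$ for all $n$ when $\delta$ is small.

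Suppose not. Then for each integer $l\ge L$ there is an iteration with parameters at most $1/l$ whose interpolating curve $X$ reaches distance $R$ from $x_0$. Let $\tau_l$ be the first time it does so. On each segment that starts before $\tau_l$,
$$\|y_n-x_n\|\le L/l,\qquad\|X'(t)\|\le L,\qquad\|y_n-X(t)\|\le2L/l.$$
In particular, $\tau_l\ge1/L$. Apply Lemma 2.3 to all points of these iterations. Then apply Lemma 2.7 to the curves $X_l(t)=X(\tau_l+t)$ on $[-1/L,0]$.

The function $\rho(t)=\|\hat x(t)-x_0\|$ satisfies $R-1\le\rho\le R$ and $\rho(0)=R$. But Lemma 2.5 with $z=x_0$, together with Lemma 2.4(i), gives
$$\rho\rho'\le-k\rho^2+M\rho<0\quad\text{a.e.}$$
This is a contradiction. □

## 4. Strong convergence theorem for fixed points of strongly pseudocontractive mappings

A map $S:E\to E$ is *strongly pseudocontractive* if $I-S$ is strongly accretive. For maps defined on all of $E$, the results above give a counterpart of [14, Theorem 4.1] with no Lipschitz condition.

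THEOREM 4.1. *Let $E$ be superreflexive and let $S:E\to E$ be strongly pseudocontractive. Suppose that $S(C)\subset C$ for a bounded closed convex set $C$. Let $\{x_n\}$ be given by* [A] *or* [B], *with $x_0\in C$ and parameters satisfying* (8).

(i) *If the norm of $E$ is uniformly Gateaux differentiable, then $\{x_n\}$ converges strongly. The limit is the fixed point of $S$ if there is one.*

(ii) *If $S$ is demicontinuous, then it has a unique fixed point, and $\{x_n\}$ converges strongly to it.*

PROOF. All the points $x_n,y_n,Sx_n,Sy_n$ lie in $C$. Apply Theorem 3.2 with $T=I-S$ and $f=0$. □

## 5. Counterexamples for discontinuous operators in smooth Banach spaces

In both examples $T:E\to E$ is strongly accretive, $I-T$ has bounded range, $T0=0$, and $f=0$. The first shows that superreflexivity cannot be omitted in case (a).

EXAMPLE 5.1. *There are an equivalent uniformly Gateaux differentiable norm on $\ell_1$, an operator $T$ as above, and a point $x_0$ from which the Mann iteration fails to converge to $0$ for every choice of $\alpha_n\in(0,1)$.*

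PROOF. *The norm.* Index the coordinates by $m\ge0$. Put $\varepsilon_m=4^{-m}/2$, $c(t)=\max\{-1,\min\{t,1\}\}$, and
$$\Phi(a)=\sum_m\int_0^{a_m}c(t/\varepsilon_m)\,dt.$$
The function $\Phi$ is even and convex, and $\|a\|_1-\frac13\le\Phi(a)\le\|a\|_1$. So $\{\Phi\le1\}$ is the unit ball of an equivalent norm.

Let $\sigma(a)=(c(a_m/\varepsilon_m))_m$ be the gradient of $\Phi$, and let $D(a)=\langle a,\sigma(a)\rangle$. On the unit sphere, $D(a)\ge\Phi(a)=1$, and $\sigma(a)/D(a)$ is a norming functional of $a$. The function $D$ is $2$-Lipschitz for $\|\cdot\|_1$. For each $h\in\ell_1$, the function $a\mapsto\langle h,\sigma(a)\rangle$ is bounded and uniformly continuous. The norming functionals thus depend norm-to-weak\* uniformly continuously on $a$, and the norm is uniformly Gateaux differentiable.

*The operator.* Given $a$, put $r_0=1$ and, for $m\ge1$,
$$G_m(a)=\operatorname{sgn}(a_m)\min\{2^m|a_m|,r_{m-1}\},\qquad r_m=r_{m-1}-|G_m(a)|.$$
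Let $r_\infty=\lim r_m$ and $F(a)=\sum_m|G_m(a)|=1-r_\infty$. Define
$$Aa=(-F(a),G_1(a),G_2(a),\dots),\qquad T=I+A.$$
Then $A0=0$ and $\|Aa\|_1\le2$.

Fix $a\ne b$, and put $d=\|a-b\|$ and $\sigma=\sigma((a-b)/d)$. In any vector, change one coordinate $m\ge1$ from $b_m$ to $a_m$, and write $\Delta$ for the resulting increments. Then $\Delta G_l=0$ for $l<m$, while
$$\sigma_m\Delta G_m\ge0,\qquad|\Delta G_m|\le2^m|a_m-b_m|.$$
The numbers $r_\infty$ and $|G_l|$, $l>m$, are nondecreasing functions of $r_m$ with sum $r_m$. Hence
$$|\Delta F|+\sum_{l>m}|\Delta G_l|=|\Delta r_m|\le|\Delta G_m|.$$
Since $|\sigma_m|<1$ only if $|a_m-b_m|<\varepsilon_md$, it follows that
$$\langle\Delta A,\sigma\rangle\ge-(1-|\sigma_m|)|\Delta G_m|\ge-2^m\varepsilon_md.$$
Pass from the $N$th truncation of $b$ to that of $a$, one coordinate at a time. As $N\to\infty$, the values of $A$ at these truncations converge in $\ell_1$ to $Ab$ and $Aa$. Therefore
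$$\langle Aa-Ab,\sigma\rangle\ge-d/2\ge-\tfrac12\langle a-b,\sigma\rangle.$$
Since $J(a-b)$ is a positive multiple of $\sigma$, $T$ is strongly accretive with $k=\frac12$.

*The iteration.* Take $x_0=(2^{-m})_{m\ge0}$. Suppose that, for some $\gamma_n>0$, the $m$th coordinate of $x_n$ is $\gamma_n2^{-m}$ for all large $m$. Then $r_m=0$ for large $m$, so $F(x_n)=1$ and $Ax_n$ has finite support. Thus $x_{n+1}=(1-\alpha_n)x_n-\alpha_nAx_n$ has the same property, with $\gamma_{n+1}=(1-\alpha_n)\gamma_n$. By induction, the zeroth coordinate of every $x_n$ equals $1$. □

The second example shows that uniform Gateaux differentiability cannot be replaced by Fréchet differentiability.

EXAMPLE 5.2. *There are a space $E$ isomorphic to $\ell_2$ with a Fréchet differentiable norm, an operator $T$ as above, and a Mann sequence with $\alpha_n=1/(n+2)$ that does not converge strongly to $0$.*

PROOF. *The norm.* Write $|\cdot|$ for the norm of $\ell_2$, $(e_n)_{n\ge0}$ for its basis, and $Q_l$ for the projection onto the coordinates $\ge l$. Let $E$ be $\ell_2\times\ell_2$ with the norm whose dual is
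$$\|(\xi,\sigma)\|_*^2=|\xi|^2+\sum_{l\ge0}2^{-l-1}\max\{|Q_l\xi|,|\sigma|\}^2.$$
If this expression is affine on a segment, so is each summand. Then $\xi$ is constant on the segment, and letting $l\to\infty$ shows that $\sigma$ is constant too. Thus $E^*$ is strictly convex.

Suppose that $(\xi_i,\sigma_i)\to(\xi,\sigma)$ weakly and that the norms converge to $\|(\xi,\sigma)\|_*$. By weak lower semicontinuity, each summand converges to its value at $(\xi,\sigma)$. So $|\xi_i|\to|\xi|$ and, letting $l\to\infty$, $\limsup|\sigma_i|\le|\sigma|$. The convergence is therefore strong. By Šmulian's criterion, the norm of $E$ is Fréchet differentiable.

Let $(\xi,\sigma)=J(x,y)$. Then $y$ is a subgradient at $\sigma$ of the radial convex function $\frac12\|(\xi,\cdot)\|_*^2$. Hence $y=t\sigma$, where $0\le t\le\sum\{2^{-l-1}:|Q_l\xi|\le|\sigma|\}$. In particular,
$$|\xi_m|>|\sigma|\quad\Longrightarrow\quad|y|\le2^{-m-1}|\sigma|.\tag{9}$$

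*The operator.* Put $r_n=1/(n+1)$ and $m(n)=\lfloor\log_2(n+1)\rfloor$, so that $2^{-m(n)-1}<r_n$. Let $h_n(w)=|w|^2/(2r_n)$ for $|w|\le r_n$, and $h_n(w)=|w|-r_n/2$ otherwise. Define
$$\varphi_n(w)=\langle w,e_n-e_{n+1}\rangle-\frac{r_n}2+\frac{h_n(w-r_ne_n)}{10},\qquad\varphi=\max\{0,\sup_n\varphi_n\}.$$
Each $\varphi_n$ is convex and $2$-Lipschitz, with $\varphi_n(0)<0$. So $\varphi$ is convex and $2$-Lipschitz, with a minimum at $0$. Choose a selection $G$ of $\partial\varphi$ with $G(0)=0$.

Let $B_n$ be the open ball with centre $r_ne_n$ and radius $r_n/10$. On $B_n$, for $l\ne n$,
$$\varphi_n\ge\Bigl(\frac12-\frac{\sqrt2}{10}\Bigr)r_n>0.3\,r_n,\qquad\varphi_l\le\frac{\sqrt2}{10}r_n-\frac{r_l}2+\frac{1.1\,r_n+r_l}{10}<0.3\,r_n.$$
The balls are therefore disjoint, and on $B_n$
$$G(w)=e_n-e_{n+1}+\frac{w-r_ne_n}{10r_n}.$$
Put
$$b_n(w)=\frac1{10}\max\Bigl\{0,\frac1{10}-\frac{|w-r_ne_n|}{r_n}\Bigr\},\qquad F(w)=\sum_nb_n(w)e_{m(n)},$$
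and define $T(u,w)=(u-F(w),\,w+G(w))$. Then $T0=0$ and $I-T$ has bounded range.

Consider two points $(u,w)$ and $(u+x,w+y)$. Write $\Delta$ for the increments between them, and let $(\xi,\sigma)=J(x,y)$. If $y=0$, then $\Delta F=\Delta G=0$. If $y\ne0$, then $\sigma$ is a positive multiple of $y$. Let $\mu_n$ be the measure of $\{\theta\in[0,1]:w+\theta y\in B_n\}$, and put $\omega_n=\mu_n|y|/(10r_n)$. Monotonicity of $G$ along the segment and the formulas above give
$$\langle\Delta G,\sigma\rangle\ge\sum_n\omega_n|\sigma|,\qquad|\Delta b_n|\le\omega_n.$$
If $|\xi_{m(n)}|>|\sigma|$, then (9) gives $\omega_n\le\mu_n|\sigma|/10$. Since $\sum\mu_n\le1$,
$$\langle\Delta F,\xi\rangle\le\sum_n\omega_n|\xi_{m(n)}|\le\langle\Delta G,\sigma\rangle+\frac{|\sigma||\xi|}{10}\le\langle\Delta G,\sigma\rangle+\frac{\|(x,y)\|^2}{10}.$$
Thus $T$ is strongly accretive with $k=9/10$.

*The iteration.* Here $S(u,w)=(F(w),-G(w))$. By induction, the Mann sequence starting at $(0,e_0)$ is
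$$x_n=\Bigl(\frac1{100(n+1)}\sum_{i<n}e_{m(i)},\ r_ne_n\Bigr).$$
For $n=2^{m+1}-1$, the $m$th coordinate of the first component equals $1/200$. So $x_n\not\to0$. □

We do not know whether Theorem 3.1 remains true when $E$ is only assumed to be reflexive.
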